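# Change-point estimation under an arbitrary shift-invariant operator: minimax risk and adaptation to the amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the location and the amplitude of a singularity observed through a known shift-invariant operator in Gaussian noise. We assume only that the observed signal has finite energy, so its spectrum may vanish, oscillate or be lacunary. When the nuisance component is absent, or is stationary Gaussian with known spectrum, we determine the minimax accuracy for both parameters at every noise level, up to absolute constant factors in the amplitude and in the error. We construct randomized estimators that attain this accuracy without knowing the amplitude. The lower bounds follow from an inequality valid for any functional in any Gaussian shift model. For a deterministic nuisance in a known ellipsoid we find, in the same sense, the smallest Lebesgue measure of a confidence set of fixed level. For a nuisance of unknown regularity we prove an oracle inequality, without a general matching lower bound.

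*MSC:* 62G05; 62G20; 62C20

*Keywords:* Change-point; Delay estimation; Threshold effect; Minimax risk; Adaptation

## 1. Introduction

Suppose that we observe

$$y_k=a\exp(2\pi \mathrm ik\theta)+g_k+\varepsilon\sigma_k\xi_k,\qquad k=1,2,\dots\tag{1}$$

The amplitude $a\in\mathbf R\setminus\{0\}$, the location $\theta\in\mathbf T=\mathbf R/\mathbf Z$ and the nuisance sequence $g$ are unknown. The real and imaginary parts of the $\xi_k$ are independent standard normal variables. The numbers $\varepsilon>0$ and $\sigma_k\in(0,\infty]$ are known, and $\sigma_k=\infty$ means that frequency $k$ is not observed. We write $|t|$ for the distance from $t\in\mathbf T$ to $0$. Our only condition on $(\sigma_k)$ is the following.

**Assumption (E).** $0<\sum_k\sigma_k^{-2}<\infty$.

Three problems lead to this setting. In the first two we ignore the zero frequency.

*Change-point under an arbitrary blur*

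A periodic function with one jump is convolved with a kernel $K$ and observed in white noise. As shown in [7], this gives (1) with $\sigma_k$ proportional to $k/|K_k|$. Assumption (E) holds for every non-constant integrable kernel.

*Delay of an arbitrary waveform*

The signal $af(\cdot-\theta)$, with $f$ known, is observed in white noise. Then $\sigma_k$ is proportional to $1/|f_k|$, and Assumption (E) holds for every non-constant $f\in L_2(\mathbf T)$.

*Random background*

Let $g_k=\tau_k\xi_k'$, where the $\tau_k$ are known and $\xi'$ is an independent copy of $\xi$. This is the case $g=0$ with $\varepsilon^2\sigma_k^2$ replaced by $\varepsilon^2\sigma_k^2+\tau_k^2$. All our results for $g=0$ therefore cover such backgrounds.

Following [15] and [8], Goldenshluger, Juditsky, Tsybakov and Zeevi [6, 7] found the minimax and adaptive rates in (1) when $\sigma_k\asymp k^\beta$ and $g$ lies in a Sobolev ellipsoid. In that case one block of consecutive frequencies essentially determines the rate. For a general operator there is no such block. The likelihood can have many competing maxima, and the information about $\theta$ can lie in products of coefficients that are each far below the noise level.

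In delay estimation the resulting breakdown of local approximations is called the threshold effect. It has been studied through lower bounds of Ziv–Zakai type [19, 10], approximations for particular pulses [12] and statistical mechanics [13]. We know of no published characterization of the risk that holds for all waveforms and all noise levels.

Our answer is expressed through

$$R(t)=\sum_k\frac{\cos 2\pi kt}{\varepsilon^2\sigma_k^2},\qquad \Phi(c)=\ln\int_{\mathbf T}\cosh(cR(t))\,\mathrm dt,\qquad \nu_c(\mathrm dt)=\mathrm e^{-\Phi(c)}\cosh(cR(t))\,\mathrm dt.\tag{2}$$

Let $g=0$. Up to absolute constants, including a constant multiplying $a^2$, the best error in $\theta$ has the tails of $\nu_{a^2}$, and the best relative error in $|a|$ is $(1+\Phi(a^2))^{-1/2}$. Our main results, Theorems 3 and 4, show that both are attained without knowledge of $a$. Thus adaptation to the amplitude costs only absolute constants, whatever the operator.

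Several ingredients have precedents. Lemma 1 is a form of the Hubbard–Stratonovich transformation. Related factorizations appear for Gaussian sums on lattices [18] and in the "higher Nishimori" identities discussed in [3]. In group synchronization, Bayesian correlations have been bounded from above by percolation probabilities [1] and by ferromagnetic correlations [4]; our lower bounds go in the same direction. For detection against a simple null hypothesis, a comparison of Hellinger affinities with second moments, of which $\mathrm e^\Phi$ is an instance, appears in [20]. Our use of holomorphic polynomials is inspired by [9].

Section 2 states the results and Section 3 gives two examples. All proofs are in the Appendix.

## 2. Main results

We first normalize the model. Let $H$ be the space of square summable complex sequences indexed by the observed frequencies, with the real inner product $\langle x,x'\rangle=\Re\sum x_k\bar x_k'$. Let $\Gamma=\mathbf T\times\{\pm1\}$, written additively, with Haar probability $\mathrm d\gamma$. For $\gamma=(t,\pm1)$ put $|\gamma|=|t|$, and let $U_\gamma$ multiply coordinate $k$ by $\pm\mathrm e^{2\pi\mathrm ikt}$. Put $S=(1/(\varepsilon\sigma_k))$ and $S_\gamma=U_\gamma S$.

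After division by $\varepsilon\sigma_k$, the model becomes

$$y=|a|S_\gamma+\tilde g+\xi,\qquad \gamma=(\theta,\operatorname{sign}a),\qquad \tilde g_k=g_k/(\varepsilon\sigma_k).$$

With $\bar R(\gamma)=\langle S,S_\gamma\rangle=\pm R(t)$, the probability measure $\bar\nu_c=\mathrm e^{c\bar R-\Phi(c)}\mathrm d\gamma$ has marginal $\nu_c$ on $\mathbf T$.

Let $P_x$ be the law of $x+\xi$, and put
$$\Lambda_x(y)=\frac{\mathrm dP_x}{\mathrm dP_0}(y)=\exp\{\langle x,y\rangle-\|x\|^2/2\}.$$
Here $\langle x,y\rangle$ is the limit of the partial sums, and is set to zero on the null set where they diverge.

Estimators may be randomized. We use two operations on an observation $y\sim P_x$, each involving fresh noise.

- *Filtering.* If $A$ is diagonal and $|A_k|\le1$, then $(A_ky_k+\sqrt{1-|A_k|^2}\,\xi_k')_k$ has law $P_{Ax}$.
- *Splitting.* The sequences $y/\sqrt m+\xi^{(j)}-m^{-1}\sum_{l\le m}\xi^{(l)}$, $j=1,\dots,m$, are independent with law $P_{x/\sqrt m}$.

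### 2.1. Minimax risk for a given amplitude

We begin with a lower bound that does not use the structure of (1).

**Theorem 1.** *Let $z\mapsto x_z\in H$ be a measurable map on a standard Borel space. Let $T(z)$ be a measurable functional with values in a separable metric space with distance $\rho$. Let $\mu$ be a $\sigma$-finite measure such that*

$$\Pi(\mathrm dz,\mathrm dz')\propto\exp\langle x_z,x_{z'}\rangle\,\mu(\mathrm dz)\mu(\mathrm dz')\tag{3}$$

*can be normalized to a probability. Then for every nondecreasing $\ell\ge0$ and every estimator $\hat T$ based on $y\sim P_{x_z}$,*

$$\sup_zE_z\,\ell\big(\rho(\hat T,T(z))\big)\ge\frac12\int\ell\Big(\tfrac12\rho(T(z),T(z'))\Big)\,\mathrm d\Pi .$$

The bound involves only pairs of parameters. No distance between mixtures has to be evaluated.

For $g=0$ and $b>0$ define
$$r_\ell(b)=\inf_{\hat\theta}\ \sup_{|a|=b,\ \theta}E\,\ell(|\hat\theta-\theta|).$$

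**Theorem 2.** *Let Assumption (E) hold and let $g=0$. For every $b>0$ there is an estimator whose error $\hat\theta-\theta$ has exactly the law $\nu_{b^2/4}$ whenever $|a|=b$. For every nondecreasing $\ell\ge0$,*

$$\frac12\int\ell(|t|/2)\,\nu_{b^2}(\mathrm dt)\le r_\ell(b)\le\int\ell(|t|)\,\nu_{b^2/4}(\mathrm dt).\tag{4}$$

The estimator draws $\omega\sim\bar\nu_{b^2/4}$ and filters $y$ by $(I+U_\omega)/2$, obtaining $Y$. It then samples $\hat\gamma$ from the density proportional to $\Lambda_{bS_\gamma/2}(Y)$. Both the filter and the sampling density depend on $b$.

### 2.2. Adaptive amplitude estimator

Let $M_N$ be the norm of $\bar R$ in $L_N(\Gamma)$. For each $N\in\{2,4,8,\dots\}$, retain finitely many frequencies, chosen so that the corresponding truncation $R_N$ of $\bar R$ satisfies $m_N:=\|R_N\|_{L_N}\ge M_N/2$.

Identify the retained coordinates with a real space $\mathbf R^n$, and let $y^N$ and $S^N_\gamma$ be the projections onto it. For $z$ in the complexification $\mathbf C^n$, with the bilinear product $z\cdot x=\sum z_ix_i$, put

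$$F_N(z)=\int_\Gamma(z\cdot S_\gamma^N)^N\,\mathrm d\gamma,\qquad \Psi_N(z)=E|F_N(z+\zeta)|^2 .$$

Here $\Re\zeta$ and $\Im\zeta$ are independent standard normal vectors in $\mathbf R^n$. With a fresh standard normal vector $\xi'\in\mathbf R^n$, define

$$V_N=N^{-1}\ln\Psi_N(y^N+\mathrm i\xi')-\ln(Nm_N).$$

Lemma 2 shows that for $g=0$ we have $EV_N=f_N(\ln(a^2m_N/N))$, where $f_N$ is a known function that takes each value $v\ge3$ exactly once.

**Algorithm 1.**

1. Call $N$ admissible if $V_N\ge4$. Let $\hat N$ be the largest admissible $N$.
2. If $\hat N$ does not exist, put $\hat a=0$. Otherwise let $\hat a>0$ solve $f_{\hat N}(\ln(\hat a^2m_{\hat N}/\hat N))=V_{\hat N}$.

**Theorem 3.** *Let Assumption (E) hold and let $g=0$.*

(i) *For all $a\neq0$, all $\theta$ and all $0<x\le1$,*

$$P\{|\ln(\hat a/|a|)|>x\}\le8\exp\{-x^2\Phi(a^2/3600)\}.\tag{5}$$

(ii) *There is an absolute constant $\kappa_0>0$ such that for every $b>0$ and every estimator $\tilde a>0$,*

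$$\sup_{b\le|a|\le5b,\ \theta}P\Big\{|\ln(\tilde a/|a|)|\ge\kappa_0\big(1+\Phi(200b^2)\big)^{-1/2}\Big\}\ge\frac16 .$$

### 2.3. Adaptive change-point estimator

It is tempting to substitute $\hat a$ into the estimator of Theorem 2. To justify this by a change of measure, one would need a relative error of order $(a^2R(0))^{-1/2}$. Theorem 3(ii) rules this out when $\Phi(200a^2)$ is much smaller than $a^2R(0)$ and the latter is large.

We therefore perturb the amplitude deliberately and treat it as an additional parameter in the sampling step. The error of $\hat a$ then affects only the law of the auxiliary variables, whose sensitivity is governed by $\Phi$. The absolute constant $\kappa_1$ below is fixed in Section A.4.

**Algorithm 2.** Split $y$ into seven pairs of observations. Perform steps 1–4 on each pair.

1. Apply Algorithm 1 to the first observation and call the result $\hat b$. If $\hat b=0$, return $0$ for this pair. Otherwise put $c_1=\kappa_1\hat b^2$, $D=1+\Phi(200c_1)$ and $\delta=D^{-1/2}$.
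2. Let $c$ be the smallest maximizer of $\Phi(c)-D(c/c_1-2)^2$ on $[-200c_1,200c_1]$.
3. Draw independently $\omega\sim\bar\nu_c$ and $v,v'$ uniform on $[-\delta,\delta]$. Filter the second observation by $\sqrt c\,\hat b^{-1}(\mathrm e^vI+\mathrm e^{v'}U_\omega)$, obtaining $Y$.
4. Put $x_{u,\gamma}=\sqrt c\,\mathrm e^uS_\gamma$ and
$$\mu(\mathrm du,\mathrm d\gamma)=\delta^{-1}\exp\{-Du^2-\tfrac12\Phi(c\mathrm e^{2u})\}\,1\{|u|\le2\}\,\mathrm du\,\mathrm d\gamma.$$
Draw $(\hat u,\hat\gamma)$ from the law proportional to $\Lambda_{x_{u,\gamma}}(Y)\mu(\mathrm du,\mathrm d\gamma)$. Return the $\mathbf T$-component of $\hat\gamma$.

Among the seven returned points, let $\hat\theta$ be one that is the center of a smallest closed arc containing at least four of them.

**Theorem 4.** *There are absolute constants $C$ and $\kappa>0$ with the following property. Under Assumption (E), for all $a\ne0$, all $\theta$, all $g$ with $\|\tilde g\|\le1$ and all $h\ge0$,*

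$$P\{|\hat\theta-\theta|>6h\}\le C\,\nu_{\kappa a^2}\{|t|>h\}.\tag{6}$$

Integrating (6) and applying the lower bound in (4) gives a comparison with an oracle who knows the amplitude and faces no nuisance.

**Corollary 1.** *Under the conditions of Theorem 4, simultaneously for all nondecreasing $\ell\ge0$,*
$$E\,\ell(|\hat\theta-\theta|/12)\le2C\,r_\ell(\sqrt\kappa\,|a|).$$

The factor $\sqrt\kappa$ multiplies the amplitude. Near a threshold, where $r_\ell$ changes rapidly, this is weaker than a constant factor in the risk.

### 2.4. Deterministic nuisance

Let $G=\{g:\sum|g_k|^2/\tau_k^2\le1\}$, with known $\tau_k>0$. The Sobolev class $G_s(L)$ corresponds to $\tau_k=Lk^{-s}$. After adding $\tau_k\xi_k'$ to $y_k$ in (1), Theorem 4 applies to every $g\in G$, with $\varepsilon^2\sigma_k^2+\tau_k^2$ in place of $\varepsilon^2\sigma_k^2$.

When nothing is known about $g$, Theorems 3 and 4 can be combined with Lepski's method [11], in the intersection form used in [7]. For $j\geq1$ let $\nu_{j,c}$ be defined by (2) using only the frequencies $k\ge2^{j-1}$. Put
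$$q_j(c,p)=\min\{h\ge0:\nu_{j,c}\{|t|>h\}\le p\}.$$

**Theorem 5.** *Let Assumption (E) hold, let $0<\alpha<1$, and put $\alpha_j=\alpha/(3j^2)$. There is an estimator $\check\theta$, depending only on $\alpha$ and $(\varepsilon\sigma_k)$, such that for all $a\neq0$, all $\theta$, all $g$ and every $j$ with $\sum_{k\ge2^{j-1}}|\tilde g_k|^2\le\ln(1/\alpha_j)$,*

$$P\big\{|\check\theta-\theta|>48\,q_j(\kappa'a^2,\alpha_j^3/C')\big\}\le\alpha .$$

*Here $\kappa'>0$ and $C'$ are absolute constants.*

We do not claim that these two bounds are optimal for every operator. For confidence sets, which need not be intervals, we do have matching bounds. Put $\tilde G=\{\tilde g:g\in G\}$ and

$$d_b(\gamma)=\operatorname{dist}\big(b(S_\gamma-S),\tilde G\big),\qquad W(b)=\int_{\mathbf T}\max_\pm\exp\{-d_b(t,\pm1)^2\}\,\mathrm dt .$$

**Theorem 6.** *Let Assumption (E) hold, let $\sup_k\tau_k/\sigma_k<\infty$, and fix $b>0$ and $0<\alpha<1$. Consider confidence sets that contain $\theta$ with probability at least $1-\alpha$ for all $\theta$, all $|a|\ge b$ and all $g\in G$.*

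(i) *There is such a set whose Lebesgue measure never exceeds $2W(b/3)/\alpha$.*

(ii) *Every such set has expected measure at least $(1-\alpha)^2W(b)$ when $a=b$ and $g=0$.*

## 3. Examples

*Polynomial ill-posedness.* Let $\sigma_k\asymp k^\beta$ with $\beta>3/2$. Let $g\in G_s(L)$ with $s>-1/2$ and $L$ fixed, and let $\varepsilon$ be small. Put $\bar\varepsilon=\varepsilon\sqrt{\ln\varepsilon^{-1}}$ and $\alpha=\varepsilon^2$. The condition of Theorem 5 holds for some $N=2^{j-1}\asymp(L/\bar\varepsilon)^{1/(s+\beta)}$.

The function $R$ built from the frequencies $k\ge N$ satisfies

$$R(0)-|R(t)|\gtrsim\varepsilon^{-2}N^{1-2\beta}\min(1,N^2t^2),\qquad R(0)-R(t)\lesssim\varepsilon^{-2}N^{3-2\beta}t^2 .$$

The first bound comes from the Dirichlet kernel of the block $N\le k<2N$. Suppose that $|a|$ exceeds a large multiple of $\bar\varepsilon N^{\beta-1/2}$. Then, with probability at least $1-\varepsilon^2$,

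$$|\check\theta-\theta|\lesssim|a|^{-1}\bar\varepsilon N^{\beta-3/2}\asymp|a|^{-1}L^{(2\beta-3)/(2s+2\beta)}\bar\varepsilon^{(2s+3)/(2s+2\beta)} .$$

This recovers the adaptive rate and the zone of estimation of [7].

*Lacunary pairs of frequencies.* Let $g=0$. Let $\sigma_k=1$ for $k\in\{M^j,M^j+1:1\le j\le n\}$, and $\sigma_k=\infty$ otherwise. As $M\to\infty$, the vector $(t,Mt,\dots,M^nt)$ becomes equidistributed. Hence $\nu_c$ converges weakly to the law with density proportional to $I_0(2c\varepsilon^{-2}\cos\pi t)^n$, where $I_0$ is the modified Bessel function.

By Theorem 2, for $|a|\le\varepsilon$ and $M$ large, the minimax root mean squared error has order
$$\min\{1,\ \varepsilon^2/(a^2\sqrt n)\}.$$
Since $R(0)-|R(t)|\gtrsim n\varepsilon^{-2}t^2$, two-point lower bounds give at most the order $\varepsilon/(|a|\sqrt n)$. They can therefore miss the true risk by an unbounded factor.

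## Appendix

The function $\Phi$ is smooth, even and convex, and $\Phi(0)=0$. So it is nondecreasing on $[0,\infty)$, and $\Phi(\lambda c)\le\lambda\Phi(c)$ for $0\le\lambda\le1$.

We use two consequences of the Cauchy–Schwarz inequality:

$$P_{x+u}(\mathcal E)\le\mathrm e^{\|u\|^2/2}P_x(\mathcal E)^{1/2}\quad\text{for every event }\mathcal E,\tag{7}$$

$$\nu_c\{|t|>1/4\}\ge\tfrac14\mathrm e^{-2\Phi(c)}.\tag{8}$$

For (8), note that $\frac14\le\int_{|\gamma|>1/4}\mathrm e^{c\bar R}\,\mathrm d\gamma\int\mathrm e^{-c\bar R}\,\mathrm d\gamma$.

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $(z,z')$ have the law (3), and let $Y=x_z+x_{z'}+\xi$ with independent noise $\xi$. Given $Y$, the variables $z$ and $z'$ are independent, each with law proportional to $\Lambda_{x_z}(Y)\mu(\mathrm dz)$.*

**Proof.** With respect to $\mu\otimes\mu\otimes P_0$, the joint density is proportional to
$$\exp\langle x_z,x_{z'}\rangle\,\Lambda_{x_z+x_{z'}}(Y)=\Lambda_{x_z}(Y)\Lambda_{x_{z'}}(Y).\qquad\square$$

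Draw a third variable $z''$ from the same conditional law, independently given $Y$. Put $y=Y-x_{z''}$.

The triple $(z,z'',Y)$ has the same law as $(z,z',Y)$. Therefore $(z,y)$ has the same law as $(z,x_z+\xi)$. By symmetry, so does $(z',y)$. Thus $y$ is a valid observation of both $z$ and $z'$.

By the triangle inequality,
$$\ell\big(\tfrac12\rho(T(z),T(z'))\big)\le\ell\big(\rho(\hat T(y),T(z))\big)+\ell\big(\rho(\hat T(y),T(z'))\big).$$
The expectation of each term on the right is at most the maximal risk of $\hat T$. $\square$

### A.2. Proof of Theorem 2

Take $\mu=\mathrm d\gamma$ and $x_\gamma=\sqrt c\,S_\gamma$. Under (3), $\gamma$ is uniform, and $\gamma'-\gamma$ is independent of $\gamma$ with law $\bar\nu_c$. With $c=b^2$, Theorem 1 gives the lower bound in (4).

For the upper bound take $c=b^2/4$. The estimator described after the theorem is equivariant, so the law of $\hat\gamma-\gamma$ does not depend on $\gamma$. We may therefore take $\gamma$ uniform.

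Since $\Gamma$ is commutative, $Y=\sqrt c\,S_\gamma+\sqrt c\,S_{\gamma+\omega}+\xi$ with independent standard noise. The pair $(\gamma,\gamma+\omega)$ has the law (3). By Lemma 1, $(\gamma,\hat\gamma)$ has this law too, so $\hat\gamma-\gamma\sim\bar\nu_c$. $\square$

Filtering by a scalar shows that $r_\ell(b)$ is nonincreasing in $b$. Apply (4) with $\ell=1\{\cdot>h\}$, using the lower bound at $b=\sqrt{c'}$ and the upper bound at $b=2\sqrt c$. This gives

$$\nu_{c'}\{|t|>2h\}\le2\,\nu_c\{|t|>h\}\qquad\text{whenever }c'\ge4c>0.\tag{9}$$

### A.3. Proof of Theorem 3

**Lemma 2.** *Let $g=0$, $b=|a|$ and $w_N=b^2m_N/N$. Then $EV_N=f_N(\ln w_N)$ for a convex nondecreasing function $f_N$, and for all $w,x>0$,*

$$\ln w\le f_N(\ln w)\le\ln(w+4),\qquad P\{|V_N-EV_N|>x\}\le2\mathrm e^{-Nx^2/4}.\tag{10}$$

*Moreover, the slope of $f_N$ is at least $1/2$ wherever $f_N\ge3$.*

**Proof.** We drop the index $N$ from $F$, $\Psi$, $m$, $w$ and $S^N$. Monomials in $\zeta$ are orthogonal, so Taylor's formula gives

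$$E|F(z+\sqrt\tau\,\zeta)|^2=\sum_{j=0}^N\frac{(2\tau)^j}{j!}\|\nabla^jF(z)\|^2,\tag{11}$$

where $\|\cdot\|$ is the Hilbert–Schmidt norm. In particular $\Psi>0$.

*Concentration.* Write $\Psi=\sum_j\psi_j^2$, where $\psi_j^2=2^j\|\nabla^jF\|^2/j!$. For a unit vector $v\in\mathbf C^n$,

$$|\partial_v\Psi|\le2\sum_{j<N}\frac{2^j}{j!}\|\nabla^{j+1}F\|\,\|\nabla^jF\|=2\sum_{j<N}\sqrt{\frac{j+1}2}\,\psi_{j+1}\psi_j\le\sqrt{2N}\,\Psi .$$

So $V_N$ is a $\sqrt{2/N}$-Lipschitz function of a standard normal vector. A $\lambda$-Lipschitz function of such a vector deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2\lambda^2)\}$ ([2], Theorem 5.6). This proves the tail bound.

*Convexity.* Both $F$ and the law of $\zeta$ are invariant under the maps $U_\gamma$. Hence
$$EV_N=N^{-1}E\ln\Psi(bS+\zeta)-\ln(Nm).$$
By (11), $\Psi$ is a sum of squared moduli of polynomials, so $\ln\Psi$ is subharmonic on every complex line. Thus $b\mapsto E\ln\Psi(bS+\zeta)$ is subharmonic on $\mathbf C$.

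This function is radial, because $F$ is homogeneous and $\mathrm e^{\mathrm i\phi}\zeta$ has the law of $\zeta$. A radial subharmonic function on $\mathbf C$ is a convex nondecreasing function of $\ln|b|$ ([17], Section 2.6).

*Lower bound on the mean.* Averaging over $\mathrm e^{\mathrm i\phi}\zeta$ and using subharmonicity gives
$$E\ln\Psi(bS+\zeta)\ge\ln\Psi(bS)\ge\ln|F(bS)|^2=2N\ln(bm).$$
Since $(bm)^2=wNm$, this says that $f_N(\ln w)\ge\ln w$.

*Upper bound on the mean.* We have

$$\|\nabla^jF(bS)\|^2=\Big(\frac{N!\,b^{N-j}}{(N-j)!}\Big)^2\iint\big(R_N(\gamma)R_N(\gamma')\big)^{N-j}R_N(\gamma-\gamma')^j\,\mathrm d\gamma\,\mathrm d\gamma'.$$

By Hölder's inequality the double integral is at most $m^{2N-j}$. Then (11) with $\tau=2$ gives

$$E\Psi(bS+\zeta)\le(bm)^{2N}\sum_j\binom Nj\Big(\frac{4N}{b^2m}\Big)^j=(bm)^{2N}(1+4/w)^N .$$

Jensen's inequality yields $f_N(\ln w)\le\ln(w+4)$.

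*Slope.* The two bounds give $f_N(\ln16)-f_N(\ln4)\ge\ln2$. By convexity, the slope is at least $1/2$ to the right of $\ln16$. Finally, $f_N(\ln16)\le\ln20<3$. $\square$

The next lemma describes the point chosen in step 2 of Algorithm 2.

**Lemma 3.** *Let $c_1>0$, and define $D$ and $c$ from $c_1$ as in Algorithm 2. Then $c_1<c<3c_1$. For $|u|,|u'|\le2$ put $c'=c\mathrm e^{u+u'}$ and*
$$\Delta(u,u')=\tfrac12\Phi(c\mathrm e^{2u})+\tfrac12\Phi(c\mathrm e^{2u'})-\Phi(c').$$
*There is an absolute constant $C_1\ge1$ such that*

$$0\le\Delta(u,u')\le C_1D(u^2+u'^2),\qquad\ln\int\frac{\mathrm d\bar\nu_c}{\mathrm d\bar\nu_{c'}}\,\mathrm d\bar\nu_c\le C_1D(u^2+u'^2).$$

**Proof.** The maximized function is nonnegative at $2c_1$ and negative outside $(c_1,3c_1)$. So $c$ lies in this interval and is an interior maximum.

Put $B(x)=\Phi(x)-\Phi(c)-\Phi'(c)(x-c)$. Convexity, maximality and the first order condition give
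$$0\le B(x)\le D(x-c)^2/c_1^2\le9D(x/c-1)^2\qquad\text{for }|x|\le200c_1 .$$
This range contains $c\mathrm e^{2u}$, $c\mathrm e^{2u'}$, $c'$ and $2c-c'$. Also $c\Phi'(c)\le\Phi(2c)\le D$.

The two upper bounds now follow from the identities

$$\Delta=\tfrac12B(c\mathrm e^{2u})+\tfrac12B(c\mathrm e^{2u'})-B(c')+\tfrac12c\Phi'(c)(\mathrm e^u-\mathrm e^{u'})^2,$$

$$\ln\int\frac{\mathrm d\bar\nu_c}{\mathrm d\bar\nu_{c'}}\,\mathrm d\bar\nu_c=B(2c-c')+B(c').$$

The inequality $\Delta\ge0$ holds because $\Phi$ is convex and nondecreasing on $[0,\infty)$, and $c'\le(c\mathrm e^{2u}+c\mathrm e^{2u'})/2$. $\square$

*Step 1.* Put $b=|a|$. Let $N_0$ be the largest $N\in\{2,4,\dots\}$ with $b^2M_N\ge300N$, and let $N_0=1$ if there is none. It is finite because $M_N\le R(0)$.

For an integer $j\ge1$, compare $M_j$ with $M_N$, where $N$ is the smallest power of two not less than $\max(j,2N_0)$. This gives $b^2M_j\le600\max(j,N_0)$. Expanding the exponential,

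$$\mathrm e^{\Phi(b^2/3600)}\le\sum_{j\ge0}\frac{\max(j,N_0)^j}{6^jj!}\le\mathrm e^{N_0/6}+\sum_{j\ge1}(\mathrm e/6)^j\le2\mathrm e^{N_0/6}.\tag{12}$$

*Step 2.* We claim that the probability in (5) is at most $4\mathrm e^{-N_0x^2/4}$. Together with (12), this proves (i).

The claim is trivial unless $N_0\ge2$ and $\mathrm e^{-N_0x^2/4}\le1/4$. In that case consider the event that $|V_N-EV_N|\le x$ for all dyadic $N\ge N_0$. By (10), its complement has probability at most
$$2\sum_{i\ge0}\exp\{-2^iN_0x^2/4\}\le4\mathrm e^{-N_0x^2/4}.$$

On this event $N_0$ is admissible, since $w_{N_0}\ge150>\mathrm e^5$. All large $N$ are inadmissible, since $w_N\to0$. So $\hat N$ exists, $\hat N\ge N_0$, and $f_{\hat N}(\ln w_{\hat N})\ge3$. The slope bound of Lemma 2 gives $|\ln(\hat a^2/b^2)|\le2x$, as claimed.

*Step 3.* To prove (ii), apply Lemma 3 with $c_1=b^2$, and put $u_0=(2C_1D)^{-1/2}$. Use Theorem 1 on $\{0,u_0\}\times\Gamma$, with $x_{u,\gamma}=\sqrt c\,\mathrm e^uS_\gamma$ and the logarithm of the amplitude as the functional. On the layer $u$, let $\mu$ be $\exp\{-\Phi(c\mathrm e^{2u})/2\}\,\mathrm d\gamma$.

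Both amplitudes lie in $[b,5b]$. Since $\Delta(0,u_0)\le1/2$,
$$\Pi\{u\ne u'\}=\big(1+\mathrm e^{\Delta(0,u_0)}\big)^{-1}\ge1/3.$$
Taking $\ell=1\{\cdot\ge u_0/2\}$ gives (ii) with $\kappa_0=(8C_1)^{-1/2}$. $\square$

### A.4. Proof of Theorem 4

Put $C_2=2+4C_1$. Define $\kappa_1$ by $200\mathrm e^2\kappa_1=1/(7200C_2)$, and put $\kappa_2=\mathrm e^{-6}\kappa_1/4$. The filter in step 3 has norm at most $2\mathrm e\sqrt{3\kappa_1}<1$, so the algorithm is well defined.

In Steps 1–3 we take $g=0$ and study one pair of observations. Each has mean $bS_\gamma$, where $b=|a|/\sqrt{14}$. Write

$$\mathcal E=\{|\hat\gamma-\gamma|>2h\},\qquad p=\nu_{\kappa_2b^2}\{|t|>h\},\qquad\Phi_b=\Phi(b^2/3600),\qquad\eta=\ln(b/\hat b).$$

We may assume $h\le1/4$, since otherwise $\mathcal E$ is empty.

*Step 1.* Condition on $\hat b$ and suppose that $|\eta|\le1$. The remaining steps of the algorithm are equivariant, so we may take $\gamma$ uniform. Put $u=v+\eta$, $u'=v'+\eta$ and $\gamma'=\gamma+\omega$. Then $|u|,|u'|\le2$, and
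$$Y=x_{u,\gamma}+x_{u',\gamma'}+\xi$$
with independent standard noise. Let $\mathbf P$ be the joint law of $(u,u',\gamma,\omega,Y,\hat u,\hat\gamma)$.

Define a finite measure $\mathbf Q$ on the same space. It has the same conditional law of $(Y,\hat u,\hat\gamma)$ given the first four variables. On those four it is the unnormalized measure (3), namely

$$\delta^{-2}\exp\{-D(u^2+u'^2)-\Delta(u,u')\}\,\mathrm du\,\mathrm du'\,\mathrm d\gamma\,\bar\nu_{c'}(\mathrm d\omega),\qquad|u|,|u'|\le2,\tag{13}$$

where $c'=c\mathrm e^{u+u'}$.

By Lemma 1, $(\gamma,\hat\gamma)$ and $(\gamma,\gamma')$ have the same distribution under $\mathbf Q$. In (13) we have $\Delta\ge0$ and $c'\ge\mathrm e^{-4}\kappa_1\hat b^2\ge4\kappa_2b^2$. So (9) gives

$$\mathbf Q(\mathcal E)\le2p\Big(\int_{\mathbf R}\delta^{-1}\mathrm e^{-u^2/\delta^2}\mathrm du\Big)^2=2\pi p.\tag{14}$$

*Step 2.* Under $\mathbf P$, the pair $(u,u')$ is uniform on the square $[\eta-\delta,\eta+\delta]^2$, and $\omega\sim\bar\nu_c$ independently. On this square,

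$$\frac{\mathrm d\mathbf P}{\mathrm d\mathbf Q}=\frac14\exp\{D(u^2+u'^2)+\Delta(u,u')\}\,\frac{\mathrm d\bar\nu_c}{\mathrm d\bar\nu_{c'}}(\omega),\qquad D(u^2+u'^2)\le4(D\eta^2+1).$$

Lemma 3 gives
$$\int\frac{\mathrm d\mathbf P}{\mathrm d\mathbf Q}\,\mathrm d\mathbf P\le\exp\{2C_2(D\eta^2+1)\}.$$
Since $\hat b\le\mathrm eb$, the choice of $\kappa_1$ ensures that $D\le1+\Phi_b/(2C_2)$. By the Cauchy–Schwarz inequality and (14),

$$P(\mathcal E\mid\hat b)\le\sqrt{2\pi p}\;\mathrm e^{2C_2}\exp\{\Phi_b\eta^2/2\}\qquad\text{on }\{|\eta|\le1\}.\tag{15}$$

*Step 3.* By (5),

$$E\,\mathrm e^{\Phi_b\eta^2/2}1\{|\eta|\le1\}\le1+8\int_0^1\Phi_bx\,\mathrm e^{-\Phi_bx^2/2}\,\mathrm dx\le9 .$$

By (5) and (8),
$$P\{|\eta|>1\}\le8\mathrm e^{-\Phi_b}\le8\mathrm e^{-\Phi(\kappa_2b^2)}\le16\sqrt p.$$
Combining these bounds with (15) gives $P(\mathcal E)\le C_3\sqrt p$, with an absolute constant $C_3\ge16$.

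*Step 4.* Now let $\|\tilde g\|\le1$. The nuisance shifts each pair of observations by a vector of norm at most $1$. By (7), each pair returns a point farther than $2h$ from $\theta$ with probability at most $(\mathrm eC_3)^{1/2}p^{1/4}$. The seven pairs are independent, so four or more of them do so with probability at most $35\mathrm e^2C_3^2p$.

Otherwise at least four points lie within $2h$ of $\theta$. The arc defining $\hat\theta$ then has radius at most $4h$, and it contains one of these points. Hence $|\hat\theta-\theta|\le6h$. This proves (6) with $\kappa=\kappa_2/14$ and $C=35\mathrm e^2C_3^2$. $\square$

### A.5. Proof of Theorem 5

Put $\kappa'=\kappa/(16\mathrm e^4)$ and $C'=4C$.

*Step 1.* Let $g=0$ and $0<p<1/2$, and write $q=q_1$. We construct a closed arc $I$ that, with probability at least $1-2p$, contains $\theta$ and has length at most $48q(\kappa'a^2,p/C')$.

Put $N_p=4\ln(4/p)$. If $\hat N$ exists and $\hat N\ge N_p$, let $I$ have center $\hat\theta$ and radius
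$$12\,q\big(\kappa\hat a^2/(4\mathrm e^2),\,p/(2C)\big).$$
Otherwise let $I=\mathbf T$.

By (10) and Theorem 4, with probability at least $1-2p$ both of the following hold:

- $|V_N-EV_N|\le1$ for all dyadic $N\ge N_p$;
- $|\hat\theta-\theta|\le6q(\kappa a^2,p/C)$.

We work on this event. In the first case of the definition of $I$, Lemma 2 gives $|\ln(\hat a/|a|)|\le1$. By (9), $q(c',2p')\le2q(c,p')$ for all $p'>0$ and $c'\ge4c$. Hence the radius lies between $6q(\kappa a^2,p/C)$ and $24q(\kappa'a^2,p/C')$, as required.

In the second case $N_0<N_p$. Then (12) gives
$$\mathrm e^{2\Phi(\kappa'a^2)}\le\mathrm e^{\Phi(a^2/3600)}\le8/p.$$
By (8), $\nu_{\kappa'a^2}\{|t|>1/4\}\ge p/32>p/C'$. So $q(\kappa'a^2,p/C')>1/4$, and $I=\mathbf T$ has the required length.

*Step 2.* For each $i\ge1$, construct $I_i$ as in Step 1 from the frequencies $k\ge2^{i-1}$, with $p=\alpha_i^3$. If none of these frequencies is observed, take $I_i=\mathbf T$. Let $\check\theta$ be a point of $\bigcap_{i\ge l}I_i$, for the smallest $l$ that makes this intersection non-empty. If there is no such $l$, put $\check\theta=0$.

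If the condition on $g$ holds for $j$, it holds for all $i\ge j$. By (7), the conclusion of Step 1 fails for such an $I_i$ with probability at most $\alpha_i^{-1/2}(2\alpha_i^3)^{1/2}=\sqrt2\,\alpha_i$. These numbers sum to less than $\alpha$.

When no failure occurs, $\theta\in\bigcap_{i\ge j}I_i$. So $\check\theta$ and $\theta$ both lie in $I_j$, which gives the result. $\square$

### A.6. Proof of Theorem 6

*Step 1.* We use the affine tests for convex hypotheses of [5]. The set $\tilde G$ is closed and convex in $H$. For $\gamma,\gamma'\in\Gamma$ put $z=b(S_{\gamma'}-S_\gamma)$, and let $v=v(\gamma,\gamma')$ be $z$ minus its projection onto $2\tilde G$. Then

$$v(\gamma',\gamma)=-v(\gamma,\gamma'),\qquad\|v\|=2d_{b/2}(\gamma'-\gamma),\qquad\langle v,z-2\tilde g\rangle\ge\|v\|^2\quad(\tilde g\in\tilde G).$$

The set $\tilde G$ is invariant under reflections within each complex coordinate, so $v_k$ is a real multiple of $z_k$. It follows that $\langle v,S_\gamma+S_{\gamma'}\rangle=0$, and therefore $\langle v,S_\gamma\rangle=-\langle v,z\rangle/(2b)\le0$. For $|a|\ge b$ we obtain $\langle v,|a|S_\gamma+\tilde g\rangle\le-\|v\|^2/2$.

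Consequently, when $\gamma$ is the true parameter,

$$E\,\mathrm e^{\langle v,y\rangle/2}\le\mathrm e^{-\|v\|^2/8}\le\exp\{-d_{b/3}(\gamma'-\gamma)^2\}.$$

The last step uses $d_{b/2}\ge\frac32d_{b/3}$, which holds because $d_b$ is convex in $b$ and $d_0=0$.

Define
$$\mathcal C=\Big\{\gamma:\int\mathrm e^{\langle v(\gamma,\gamma'),y\rangle/2}\,\mathrm d\gamma'\le W(b/3)/\alpha\Big\}.$$
By Markov's inequality, $\mathcal C$ contains the true $\gamma$ with probability at least $1-\alpha$. By antisymmetry of $v$, its Haar measure $|\mathcal C|$ satisfies

$$|\mathcal C|^2\le\iint_{\mathcal C\times\mathcal C}\cosh\big(\langle v,y\rangle/2\big)=\iint_{\mathcal C\times\mathcal C}\mathrm e^{\langle v,y\rangle/2}\le|\mathcal C|\,W(b/3)/\alpha .$$

The projection of $\mathcal C$ onto $\mathbf T$ has Lebesgue measure at most $2|\mathcal C|$. This proves (i).

*Step 2.* For (ii) we follow Pratt's argument [16]. Let $a=b$, $g=0$ and, without loss of generality, $\theta=0$. For each $t$ and each sign, some allowed mean with location $t$ lies at distance $d_b(t,\pm1)$ from $bS$. Under that mean, the confidence set contains $t$ with probability at least $1-\alpha$.

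By (7), under the mean $bS$ it contains $t$ with probability at least $(1-\alpha)^2\exp\{-d_b(t,\pm1)^2\}$. Maximizing over the sign and integrating over $t$ proves (ii). $\square$
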